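\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\begin{document}
\title{Overparameterized Deep ReLU Networks Learn the Planted Network: Exact Recovery by Weight Decay at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weight decay can make a two-layer ReLU network of any width recover a planted model exactly. We prove that this also happens at every depth $L\ge3$. Let the labels come from a depth-$L$ ReLU network with independent Gaussian weights, in which each hidden layer is wider than the next by a polylogarithmic factor. Fit them with a network of the same depth and arbitrarily large widths, minimizing the sum of squared weights subject to interpolation. With high probability, $n\ge Cd$ Gaussian samples in dimension $d$ force every global minimizer to be the planted network, up to rescaling, permutation and splitting of neurons. The constant $C$ depends only on the planted architecture, and linear growth in $d$ is necessary. The result follows from a deterministic Deep Neural Isometry Condition on the planted weights. No convex reformulation is used. Instead, we remove one layer at a time by differentiating at points where an entire planted layer vanishes.
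\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{wide} neural network can fit a training set in many ways, and most of them predict badly. A common explanation for the success of such networks is that weight decay selects a simple fit. The strongest form of this explanation is exact recovery: if a small network produced the labels, then the interpolant of least norm is that network, however many neurons are available.

Wang, Hua, Cand\`es and Pilanci \cite{WHCP} established exact recovery for two-layer networks with a few planted neurons. They used the equivalence between two-layer training and a group Lasso \cite{PE}, and gave isometry conditions in the style of compressed sensing. The first open problem in their paper is to go beyond depth two.

We solve this problem for random pyramidal networks of every depth. The regularizer is ordinary weight decay, both networks are fully connected, and the planted weights are neither sparse nor of one sign. We show that $O(d)$ samples suffice to recover every neuron in every layer, simultaneously for all widths of the trained network. Table~\ref{tab} compares this with the two-layer theory.

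\begin{table}[h]
\centering
\begin{tabular}{|c|l|c|c|c|}
\hline
Depth & Planted model & Success & Failure & Results\\\hline
$2$ & one normalized ReLU & $n>2d$ & -- & \cite{WHCP}\\
$2$ & two normalized ReLUs, orthogonal or opposite & $n\to\infty$ & -- & \cite{WHCP}\\
$2$ & $k$ orthogonal ReLUs with positive output weights & $n\ge\poly(k,d)$ & -- & \cite{AS}\\\hline
any $L\ge3$ & Gaussian weights, widths $k_1\gg\dots\gg k_{L-1}$ & $n\ge C(k_1,\dots,k_{L-1})\,d$ & $n<\frac34k_1d$ & Thm.~\ref{thm:main}, Prop.~\ref{prop:fail}\\\hline
\end{tabular}
\caption{Recovery of planted neurons by weight decay at arbitrary width.}\label{tab}
\end{table}

The theorem concerns global minimizers, and says nothing about finding them. Its constant $C$ comes from a compactness argument and is not explicit.

\subsection{Related works}
At depth two, weight decay is total variation regularization of a measure, so recovery can be proved with a dual certificate. This is the approach of \cite{WHCP,AS}, and of the later works \cite{ZG,DBC}.

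For deep networks, the known consequences of a small norm are of a different kind. They include generalization bounds of order $n^{-1/2}$ \cite{NTS,GRS}, closed-form minimizers for whitened or rank-one data \cite{EP}, a bias towards low rank \cite{TVS,Jacot}, and descriptions of the associated function space \cite{OP}. We know of no earlier theorem in which a planted deep network is recovered exactly by weight decay at unrestricted width.

Identifiability results \cite{PL,RK,BBM,GM} give conditions under which a ReLU network is determined by its function within a fixed architecture. From them we take the idea of reading weights off the points where the kinks of several layers meet. They do not compare the planted network with wider ones, which can fit any finite sample while computing another function. For wider networks, Tian \cite{Tian} proves that neurons in the lowest layer specialize to planted ones, and Martinelli et al.\ \cite{MSGB} recover deep networks experimentally.

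Several devices below are borrowed. These are multilayer networks indexed by measure spaces \cite{EW}, probability distributions on paths \cite{BK}, path products as coordinates \cite{SG}, and iterated directional derivatives \cite{Nesterov}.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $\sigma(t)=t_+$ and $\I(\cdot)$ for an indicator. For a matrix $M$, $\|M\|_2$ is its operator norm, $M_j$ its $j$-th column, and $M_S$ the submatrix with columns in $S$. The standard Gaussian measure on $\R^d$ is $P$, and the empirical measure of the samples is $P_n$. Neurons in different layers carry different indices.

\subsection{Organization}
Section~\ref{sec:preview} previews the result. Section~\ref{sec:measure} gives a normal form valid at all widths. Section~\ref{sec:dnic} states the deterministic recovery theorems, and Section~\ref{sec:random} applies them to random networks and data. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

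\section{A preview: recovery of a random deep network}\label{sec:preview}
Fix $L\ge3$ and consider
\[
f(x;W)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad W_l\in\R^{m_l\times m_{l-1}},\quad m_0=d,\quad m_L=1 .
\]
The planted network $f^*=f(\cdot\,;W^*)$ has widths $k_1,\dots,k_{L-1}$ and $k_L=1$. For widths $m_l\ge k_l$ we study
\begin{equation}\label{eq:min}
\min_W\ \sum_{l=1}^L\|W_l\|_F^2\qquad\text{s.t.}\quad f(x_i;W)=f^*(x_i),\quad i\in[n].
\end{equation}

A network is \emph{balanced} if the incoming and outgoing weights of each hidden neuron have equal norms. All its layers then have the same Frobenius norm. Every minimizer of \eqref{eq:min} is balanced, because a neuron can be rescaled without changing the function.

Our planted networks have independent rows in $W_1^*$ and no zero weights in the other layers. The cost is then strictly convex and coercive in the logarithms of the neuron scales. So there is exactly one balanced rescaling, and it depends continuously on the weights. We replace $W^*$ by this rescaling, and scale the labels so that $\|W^*_l\|_F=1$ for all $l$.

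\begin{definition}[Splitting and recovery]
A \emph{splitting} of $W^*$ is a network $W_l=E_lW_l^*E_{l-1}^T$, where $E_0=I_d$, $E_L=1$, and the other $E_l\in\R^{m_l\times k_l}$ have nonnegative entries and orthonormal columns. \emph{Exact recovery} holds if the minimizers of \eqref{eq:min} are exactly the splittings of $W^*$.
\end{definition}

A splitting permutes neurons, divides them into parallel copies and adds zero neurons. It computes $f^*$ on all of $\R^d$ and has cost $L$.

\begin{theorem}[informal]
If the planted weights are Gaussian and the planted widths decrease by polylogarithmic factors, then $O(d)$ Gaussian samples give exact recovery at all widths $m_l\ge k_l$.
\end{theorem}

The proof has a global part and a local part. In the global part, we take a possibly infinite network that computes $f^*$ with no more than the planted cost. We differentiate it at a random point where the second planted layer vanishes, and then once more. This makes the first layer essentially linear and leaves a problem with one layer fewer. A potential function shows that each neuron that does not copy a planted neuron costs more than it can save.

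In the local part, we study interpolants that converge to the planted network. After rescaling, their extra neurons define a measure that satisfies a linear identity. Alternating sums of gradients, taken where one kink from each layer meets the others, show that this measure is zero.

\section{A measure formulation of deep ReLU networks}\label{sec:measure}
\begin{definition}[Measure network]
A \emph{measure network} consists of measure spaces $(\Omega_l,\mu_l)$, $l\in[L]$, of mass at most one, where $\Omega_L$ is a point of mass one. It has vectors $w_q$ with $\|w_q\|\le1$ for $q\in\Omega_1$, and kernels $w(q,q')$ on $\Omega_{l+1}\times\Omega_l$ with
\begin{equation}\label{eq:rowcol}
\|w(q,\cdot)\|_{L^2(\mu_l)}\le1,\qquad \|w(\cdot,q')\|_{L^2(\mu_{l+1})}\le1 .
\end{equation}
The preactivations are $g_q(x)=w_q^Tx$ in the first layer and $g_q=\int w(q,q')\sigma(g_{q'})\,d\mu_l(q')$ in layer $l+1$. The output is the preactivation in layer $L$.
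\end{definition}

Each $g_q$ is $1$-Lipschitz and positively homogeneous. A balanced network of cost at most $L$ becomes a measure network as follows. Delete the zero neurons, let $\mu(q)$ be the squared incoming norm of a hidden neuron $q$, and put
\[
w_q=(W_1)_{q\cdot}/\sqrt{\mu(q)},\qquad w(q,q')=(W_{l+1})_{qq'}/\sqrt{\mu(q)\mu(q')} .
\]
The norms in the definition then equal one at every hidden neuron.

For the planted network we write $\pi_j$, $b_j^*$, $\xi_{ij}$ and $z_j$ in place of $\mu(q)$, $w_q$, $w(q,q')$ and $g_q$. With sums over one layer,
\begin{equation}\label{eq:stoch}
\sum_j\pi_j=1,\qquad\sum_j\pi_j\xi_{ij}^2=1,\qquad\sum_i\pi_i\xi_{ij}^2=1 .
\end{equation}
Define the $k_{l+1}\times k_l$ matrices
\[
A^{(l)}_{ij}=k_l\pi_j\xi_{ij},\qquad Q^{(l)}_{ij}=k_l\pi_j\xi_{ij}^2 .
\]
The vector $z^{(l)}$ of preactivations in layer $l$ satisfies $z^{(l+1)}=A^{(l)}\sigma(z^{(l)})/k_l$. Thus $f^*=\Phi_l(z^{(l)})$, where $\Phi_L(z)=z$ and $\Phi_l(z)=\Phi_{l+1}(A^{(l)}\sigma(z)/k_l)$.

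After a rotation, the rows of $W_1^*$ span the space $\cV=\R^{k_1}$ of the first $k_1$ coordinates. We write $\bar x$ for the projection of $x$ onto $\cV$. The restriction of the planted network to $\cV$ is its \emph{core}.

\section{The deep neural isometry condition and exact recovery}\label{sec:dnic}
Let $\Gamma=\Gamma(L)$ be a sufficiently large constant.

\begin{definition}[Deep Neural Isometry Condition]
The planted network satisfies the \emph{DNIC} if, for some $K\ge\max\{2,\log k_1\}$ and with $\kappa=K^{-\Gamma}$, the following hold for all $l\in[L-1]$.
\begin{itemize}
\item[(D1)] $k_{l+1}\le\kappa k_l$.
\item[(D2)] $\|W_l^*\|_2^2\le K/k_l$, and $0<|\xi_{ij}|\le K$ on every edge. The matrix whose rows are the first-layer directions $b_j^*$ has smallest singular value at least $1/K$.
\item[(D3)] For each unit vector $c$, at least $k_l/3$ columns satisfy $c^TA^{(l)}_j>0$. Moreover, for $M\in\{A^{(l)},Q^{(l)}\}$ and all $\epsilon>0$,
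\[
\#\{j:|c^TM_j|\le\epsilon^2\}\le(K\epsilon+\kappa)k_l .
\]
\end{itemize}
\end{definition}

Condition (D2) says that no weight or direction dominates a layer. It implies $\pi_j\le K/k_l$. Condition (D3) says that the columns point in all directions. Our first theorem concerns exact representations, including those of infinite width.

\begin{theorem}[Rigidity]\label{thm:rigid}
Assume the DNIC, and let a measure network on $\cV$ compute $f^*$. Up to null sets, each $\Omega_l$ is partitioned into sets $M_j$, one for each planted neuron of layer $l$, such that
\[
\mu_l(M_j)=\pi_j,\qquad g_q=z_j\ \ (q\in M_j),\qquad\int_{M_j}w(q,\cdot)\,d\mu_l=\pi_j\xi_{ij}\ \ (q\in M_i\subset\Omega_{l+1}).
\]
\end{theorem}

Finite samples require a condition on the data as well. Let $\cG_1=\{x\mapsto v^Tx:\|v\|\le1\}$, and let $\cG_{l+1}$ be the absolutely convex hull of $\cG_l\cup\sigma(\cG_l)$. Let $\varphi_1,\varphi_2,\dots$ enumerate the \emph{tents} $(t-\|\bar x-c\|)_+$ with $t>0$ and $c\in\cV$ rational.

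\begin{definition}[Regular data]
The samples are \emph{$r$-regular} if, for $i\in[r]$ and $M=0,1,\dots,r$,
\begin{align}
\sup_{g\in\cG_L}|(P_n-P)\varphi_ig|&\le1/r,\tag{R1}\label{R1}\\
\sup_{\|v\|\le1}\|(|v^Tx|-M)_+\|_{L^2(P_n)}&\le\|(|e_1^Tx|-M)_+\|_{L^2(P)}+1/r.\tag{R2}\label{R2}
\end{align}
\end{definition}

\begin{theorem}[Exact recovery]\label{thm:det}
Let $\mathcal C$ be a compact set of cores of given widths that satisfy the DNIC. There is an integer $r$ with the following property, for all $d\ge k_1$ and all $n$. If the planted core is within distance $1/r$ of $\mathcal C$ and the samples are $r$-regular, then exact recovery holds at all widths $m_l\ge k_l$.
\end{theorem}

\section{Recovery of random networks from random data}\label{sec:random}
Both conditions hold in the Gaussian model.

\begin{proposition}\label{prop:teacher}
There are constants $\Gamma'$ and $C_L$, depending only on $L$, with the following property. Suppose that
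\begin{equation}\label{eq:widths}
k_l\ge(\log k_1)^{\Gamma'}k_{l+1}\quad\text{for all }l\in[L-1],\qquad d\ge4k_1 .
\end{equation}
Then there is a compact set $\mathcal C$ of cores satisfying the DNIC, independent of $d$, such that a network with i.i.d.\ standard Gaussian weights has, after balancing and rotation, its core in $\mathcal C$ with probability at least $1-C_L/k_1$.
\end{proposition}

\begin{proposition}\label{prop:data}
For each $r$ there are $C,c>0$, depending only on $r,k_1,L$, such that $n\ge Cd$ i.i.d.\ samples from $P$ are $r$-regular with probability at least $1-e^{-cn}$.
\end{proposition}

These propositions and Theorem~\ref{thm:det} give our main result.

\begin{theorem}[Gaussian model: success]\label{thm:main}
Let $L\ge3$, assume \eqref{eq:widths}, and draw the planted weights i.i.d.\ from $\mathcal N(0,1)$. There are $C,c>0$, depending only on $L$ and $k_1,\dots,k_{L-1}$, such that the following holds with probability at least $1-C_L/k_1$ over the planted weights. If $n\ge Cd$ and $x_1,\dots,x_n$ are i.i.d.\ $\mathcal N(0,I_d)$, then with probability at least $1-e^{-cn}$ exact recovery holds simultaneously at all widths $m_l\ge k_l$.
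\end{theorem}

Changing the variance in a layer only rescales the labels, so the theorem covers the usual Gaussian initializations. The order $d$ cannot be improved.

\begin{proposition}[Gaussian model: failure]\label{prop:fail}
If $n<k_1d-k_1(k_1+1)/2$, then exact recovery has probability zero at any widths $m_l\ge k_l$.
\end{proposition}

\section{Conclusion}\label{sec:concl}
Exact recovery by weight decay does not depend on the convexity of the two-layer problem. At every depth, a typical pyramidal network is the only cheapest interpolant of $O(d)$ of its own values, up to splitting and at any width.

Several questions remain. We have not determined how the ratio $n/d$ must grow with the planted widths, or whether it has a sharp threshold. Our proof needs points where a whole layer vanishes while most of the preceding layer is active, so it does not cover equal planted widths. Noisy labels, trained networks deeper than the planted one, and gradient methods are also left open.

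\appendices

\section{Test points}\label{app:test}
We assume the DNIC. The constant $\Gamma$ is chosen last. By (D1), every hidden width is at least $K^\Gamma$, so it exceeds any fixed power of $K$. We write $\poly$ for a deterministic bound of the form $k_1^{C}$, where $C$ depends on $L$ but not on $\Gamma$.

Fix $l\in[L-1]$ and write $k,k',A,Q$ for $k_l,k_{l+1},A^{(l)},Q^{(l)}$. Taking $\epsilon=t/(4K)$ in (D3) gives
\begin{equation}\label{eq:spread}
\sum_{j\in S}|c^TM_j|\ge\frac{t^3k\|c\|}{32K^2}\qquad\text{for }M\in\{A,Q\},\ |S|\ge tk,\ t\ge4\kappa .
\end{equation}
Suppose $|S|>2k/3$. By (D3), the columns of $A_S$ lie in no closed half-space through the origin. Hence every vector of $\R^{k'}$ is a strictly positive combination of them. By \eqref{eq:spread}, $A_S/k$ has a right inverse $V:\R^{k'}\to\R^S$ with $\|V\|_2\le k$.

Given $T\subset[k]$ with $|T|\le k/20$, draw a uniform subset $I\subset T^c$ of size $\lfloor k/10\rfloor$, and put $S=(T\cup I)^c$. A \emph{test point} $\zeta$ is drawn from a density on the nonempty relatively open cone
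\[
\{\zeta\in\mathcal Z:\zeta_I<0,\ \zeta_S>0\},\qquad\mathcal Z=\{\zeta:\zeta_T=0,\ A_S\zeta_S=0\}.
\]
For $u\in\R^T$ put $v(u)=u-VA_T\sigma(u)/k$. For all sufficiently small $u$ and $z$,
\begin{equation}\label{eq:chart}
A\,\sigma\big(\zeta+v(u)+Vz\big)/k=z .
\end{equation}
So near $\zeta$, the neurons in $T$ and the whole next layer can be moved independently.

The first lemma provides a small random set $T$ that represents the layer exactly. In both lemmas, $N\ge60$ and $s$ are integers bounded by fixed powers of $K$.

\begin{lemma}\label{lem:cover}
There is a random set $T$ with $k/(2N)\le|T|\le3k/N$, and a random vector $\theta\in[0,2N]^k$ supported on $T$, such that
\[
\E\theta=\one,\qquad Q\theta=k\one,\qquad\Pr(J\subset T)\le2(3/N)^{|J|}\quad\text{for all }J\subset[k].
\]
\end{lemma}
\begin{proof}
Partition $[k]$ uniformly at random into blocks $T_1,\dots,T_N$ whose sizes differ by at most one. Put $r_a=Q\one_{T_a}-(k/N)\one$. By \eqref{eq:stoch}, $Q\one=k\one$, so $\sum_ar_a=0$. Since $0\le Q_{ij}\le K^3$,
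\[
\E\sum_a\|r_a\|^2\le k'(kK^6+N)\le2\kappa K^6k^2 .
\]
Condition on the event $\max_a\|r_a\|\le2K^3\sqrt\kappa\,k$, which has probability at least $1/2$.

By \eqref{eq:spread} and $\ell_1$--$\ell_\infty$ duality, there is $x^{ab}$ supported on $T_a$ with $Qx^{ab}=-r_b$ and $\|x^{ab}\|_\infty\le512K^5N^3\sqrt\kappa\le1/2$. The average of $x^{ab}$ over $b$ lies in the kernel of $Q$. After subtracting it, $\sum_bx^{ab}=0$ and $\|x^{ab}\|_\infty\le1$. Draw $a,b$ independently and uniformly, and set
\[
T=T_a\cup T_b,\qquad\theta=\tfrac N2\big(\one_{T_a}+x^{ab}+\one_{T_b}+x^{ba}\big).
\]
The two identities follow by substitution. Before conditioning, $T$ was uniform among sets of its size, which gives the last bound.
\end{proof}

Draw $T$ from Lemma~\ref{lem:cover}, and then $\zeta$. Call a vector $C$ \emph{adapted} to a function $G$ on $\R^k$ if one of the following holds:
\begin{itemize}
\item $|\supp C|\le s$, and almost surely $G(\zeta)=0$ implies $\supp C\subset T$;
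\item $|\supp C|>s$, and $\Pr(G(\zeta)=0)\le2^{-s}$.
\end{itemize}

\begin{lemma}\label{lem:round}
Let $G(z)-C^Tz$ be $\epsilon$-Lipschitz. One obtains a vector adapted to $G$ by setting to zero some entries of $C$ of magnitude at most $k^2\epsilon$. The choice of entries depends only on $C$ and $\epsilon$.
\end{lemma}
\begin{proof}
A Lipschitz function has zero gradient almost everywhere on its zero set. So almost surely, $G(\zeta)=0$ implies $|C^Tv|\le\epsilon\|v\|$ on $\mathcal Z$. This gives $\|C_I\|\le\epsilon$ and $\|C_S-A_S^T\gamma\|\le\epsilon$ for some $\gamma$.

Suppose in addition that at most $k/10$ entries of $C$ exceed some $\epsilon'\ge\epsilon$ in magnitude. Then $|\gamma^TA_j|\le2\epsilon'$ for at least $3k/4$ indices. By \eqref{eq:spread}, $\|\gamma\|\le160K^2\epsilon'$. Since $|A_{ij}|\le K^2$,
\begin{equation}\label{eq:offT}
|C_j|\le k\epsilon'\qquad\text{for all }j\notin T .
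\end{equation}

If at most $s$ entries exceed $k\epsilon$, set all entries of magnitude at most $k^2\epsilon$ to zero, and use \eqref{eq:offT} with $\epsilon'=k\epsilon$. Otherwise leave $C$ unchanged, and consider two cases. If at most $k/10$ entries exceed $\epsilon$, then by \eqref{eq:offT} the event $G(\zeta)=0$ puts $s+1$ given indices in $T$. If more do, then $I$ must avoid at least $k/20$ given indices of $T^c$. The probabilities are at most $2(3/N)^{s+1}$ and $0.95^{\lfloor k/10\rfloor}$, both at most $2^{-s}$.
\end{proof}

\section{Proof of Theorem \ref{thm:rigid}}

\subsection{The state at level $l$}
Call a hidden neuron \emph{live} if it outputs $\sigma(g_q)$, and \emph{frozen} if it always outputs $g_q$ or always outputs $0$. Freezing keeps all preactivations $1$-Lipschitz. Fix a point $x$. By the chain rule and dominated convergence, the one-sided derivatives $v\mapsto g_q'(x;v)$ are the preactivations of the same network with more neurons frozen. The newly frozen neurons are the live ones with $g_q(x)\ne0$. We call this operation \emph{differentiating at $x$}. The output will vanish at every point where we differentiate, and we count the output neuron as live.

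For a large constant $C_0=C_0(L)$, put
\[
s=\lceil C_0K\rceil,\qquad K_1=K,\qquad N_l=\lceil C_0K_l\rceil,\qquad K_{l+1}=2^{11}K^2N_l^3\sqrt s\,K_l .
\]
Test points in layer $l$ use $N=N_l$.

The \emph{state at level $l$} is a random freezing together with a random linear map $\iota:\R^{k_l}\to\cV$, with $\|\iota\|_2\le\poly$, such that the output at $\iota z$ is $\Phi_l(z)$. For $q\in\Omega_l$, let $G_q(z)$ be the preactivation at $\iota z$. The state also contains vectors $C_q$ of norm at most $\poly$, and numbers $\epsilon_q$, such that $G_q(z)-C_q^Tz$ is $\epsilon_q$-Lipschitz.

A live neuron is a \emph{copy of $j$} if $C_q=c_qe_j$ with $c_q\ne0$. All other neurons of $\Omega_l$ are \emph{wasted}. Let $\cW_l$ be their expected mass. We maintain two properties.
\begin{itemize}
\item[(I1)] For live $q$, $\|C_q\|\le K_l$, and $C_q$ is adapted to $G_q$ if $l<L$.
\item[(I2)] $\E\int\epsilon_q\,d\mu_l\le\poly\cdot2^{-s}(\cW_1+\dots+\cW_l)$.
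\end{itemize}
At level $1$ nothing is frozen, $\iota$ is the inverse of $x\mapsto z^{(1)}(x)$, $C_q=\iota^Tw_q$ and $\epsilon_q=0$. Property (I1) follows from (D2) and Lemma~\ref{lem:round}.

\subsection{Removing a layer}
Independently of the state at level $l$, draw $(T,\theta)$, a test point $\zeta$, and a standard Gaussian $u\in\R^T$. In the coordinates $z$, differentiate at $\zeta$ and then at $v(u)$. Replace $\iota$ by $\iota V$. By \eqref{eq:chart}, these operations turn $z^{(l+1)}$ into the identity, so the output becomes $\Phi_{l+1}$. It remains to define $C_q$ and $\epsilon_q$ for $q\in\Omega_{l+1}$.

Write $G^\zeta_q$ for preactivations after the first differentiation. Divide the neurons of $\Omega_l$ that are then still live into $Z$, where $|\supp C_{q'}|\le s$, and the rest $Z^+$. By (I1), $\supp C_{q'}\subset T$ for almost all $q'\in Z$, and $\E\mu_l(Z^+)\le2^{-s}\cW_l$. Put
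\[
e_q=\int|w(q,q')|\big(\epsilon_{q'}+K_l\I(q'\in Z^+)\big)d\mu_l(q'),\qquad\bar e=\|e\|_{L^2(\mu_{l+1})}.
\]
Minkowski's inequality and \eqref{eq:rowcol} give $\E\bar e\le\poly\cdot2^{-s}(\cW_1+\dots+\cW_l)$. Collect the linear parts of the frozen neurons into a vector $\Lambda_q$. Then
\begin{equation}\label{eq:decomp}
G_q^\zeta(v)=\Lambda_q^Tv+\int_Zw(q,q')\,\sigma\big(G^\zeta_{q'}(v)\big)\,d\mu_l(q')+\text{(an $e_q$-Lipschitz function)}.
\end{equation}
Provisionally set $C_q=V^T\Lambda_q$, which does not depend on $u$. We have $C_{q'}^TV=0$ on $Z$. Hence $z\mapsto G_q^\zeta(v+Vz)-C_q^Tz$ is $(\poly\cdot e_q)$-Lipschitz for every $v$, and so is the new $G_q(z)-C_q^Tz$.

A neuron $q$ can stay live only if $u$ lies in the set $U_q=\{u:G_q^\zeta(v(u))=0\}$. Let $J_q$ be the set of $j\in T$ such that $U_q$ lies, up to a null set, on one side of $\{u_j=0\}$. Then
\begin{equation}\label{eq:survive}
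\Pr\nolimits_u(U_q)\le2^{-|J_q|}.
\end{equation}
The derivative of $G_q^\zeta(v(u))$ in $u_j$ vanishes almost everywhere on $U_q$. By \eqref{eq:decomp}, at these points
\[
\Big|\Lambda_{qj}-\I(u_j>0)\frac{C_q^TA_j}{k}+\int_Zw(q,q')\,\I\big(G_{q'}^\zeta(v(u))>0\big)C_{q'j}\,d\mu_l(q')\Big|\le\poly\cdot e_q .
\]
Subtract this expression at two points with opposite signs of $u_j$. The unknown $\Lambda_{qj}$ cancels, and we obtain
\begin{equation}\label{eq:edge}
|C_q^TA_j|\le k\int_Z|w(q,q')|\,|C_{q'j}|\,d\mu_l(q')+\poly\cdot e_q\qquad(j\in T\setminus J_q).
\end{equation}

Suppose $|J_q|\le s$. Sum \eqref{eq:edge} over $j$, use $\|C_{q'}\|_1\le\sqrt sK_l$ on $Z$, and apply \eqref{eq:spread} with $t=1/(4N_l)$. This gives $\|C_q\|\le K_{l+1}+\poly\cdot e_q$. Project $C_q$ onto the ball of radius $K_{l+1}$ and, if $l+1<L$, apply Lemma~\ref{lem:round}. The vector moves by at most $\poly\cdot e_q$. So it still satisfies \eqref{eq:edge} and does not depend on $u$, and we may take $\epsilon_q=\poly\cdot e_q$.

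Suppose $|J_q|>s$. If $q$ ends up frozen, keep the provisional $C_q$, with $\epsilon_q=\poly\cdot e_q$. If it stays live, put $C_q=0$ and $\epsilon_q=\poly$. In both cases $q$ is wasted. By \eqref{eq:survive}, the second case has expected mass at most $2^{-s}\cW_{l+1}$. This proves (I1) and (I2) at level $l+1$.

\subsection{No mass is wasted}
Let $\psi_l(t)=\log t$ for $t\ge e^{-2l}$, continued to $[0,e^{-2l}]$ by its tangent line. This function is concave and increasing. Both $\psi_l(t)$ and $\psi_l(t^2)$ are Lipschitz, with constants depending only on $L$. Moreover,
\begin{equation}\label{eq:psi}
\psi_0(t)\le t-1,\qquad\psi_{l+1}(at)\le\psi_l(t)+a-1\qquad(a,t\ge0).
\end{equation}
For $at\ge e^{-2l-2}$, the second inequality follows from $\log a\le a-1$ and $\log\le\psi_l$. Otherwise its left side is at most $-2l-2=\psi_l(0)-1$.

At level $l$ define
\[
a_j=\frac{\mu_l(\text{copies of }j)}{\pi_j},\qquad h_j=\frac1{\pi_j}\int_{\text{copies of }j}|c_q|\,d\mu_l,\qquad\cP_l=\E\sum_j\pi_j\psi_l(h_j^2).
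\]
Since $\mu_l$ has mass at most one, $\E\sum_j\pi_j(a_j-1)\le-\cW_l$. Put $\cW=\sum_l\cW_l$. At level $1$ we have $|c_q|\le1$, so $h_j\le a_j$, and \eqref{eq:psi} gives $\cP_1\le-\cW_1$. At level $L$ we have $G_q(z)=z$, so $|C_q-1|\le\epsilon_q$, and (I2) gives $\cP_L\ge-\poly\cdot2^{-s}\cW$.

We now compare levels $l$ and $l+1$. Call $q\in\Omega_{l+1}$ a \emph{candidate for $i$} if $|J_q|\le s$ and $C_q=c_qe_i\ne0$. Every copy is a candidate. Put
\[
Y_i=\frac1{\pi_i}\int_{\text{candidates for }i}c_q^2\,d\mu_{l+1},\qquad\bar Y_j=\sum_i\pi_i\xi_{ij}^2Y_i .
\]
By Cauchy--Schwarz, $h_i^2\le a_iY_i$. The identity $Q\theta=k\one$ says that $\sum_j\theta_j\pi_j\xi_{ij}^2=1$ for each $i$. So \eqref{eq:psi}, \eqref{eq:stoch} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\cP_{l+1}+\cW_{l+1}\le\E\sum_i\pi_i\psi_l(Y_i)\le\E\sum_j\theta_j\pi_j\psi_l(\bar Y_j).
\end{equation}

Fix $j\in T$. Take the $L^2(\mu_{l+1})$ norm of \eqref{eq:edge} over the candidates with $j\notin J_q$. Use Minkowski's inequality and \eqref{eq:rowcol}, and divide by $k\pi_j$. The result is
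\[
(\bar Y_j-d_j)^{1/2}\le h_j+\frac{d_j'+\poly\cdot\bar e}{\pi_j},
\]
where $d_j$ is the part of $\bar Y_j$ due to candidates with $j\in J_q$, and $d_j'$ is the integral of $|C_{q'j}|$ over the wasted neurons in $Z$.

Both errors are small multiples of wasted mass. By \eqref{eq:survive}, a candidate with $J_q\ne\emptyset$ is wasted with probability at least $1/2$. Since $|J_q|\le s$ and $\pi_j\xi_{ij}^2\le K^3/k$,
\[
\E\sum_j\theta_j\pi_jd_j\le\frac{4N_lK^3sK_{l+1}^2}{k}\,\cW_{l+1}.
\]
A wasted neuron in $Z$ with $C_{q'}\ne0$ has a support of some size $r\ge2$, which must lie in $T$. By Lemma~\ref{lem:cover},
\[
\E\sum_j\theta_jd_j'\le2N_lK_l\cW_l\max_{r\ge2}2\sqrt r\,(3/N_l)^r\le\frac{60K_l}{N_l}\,\cW_l .
\]
Finally, $\theta$ is independent of the $h_j$ and has mean $\one$. Inserting these facts in \eqref{eq:jensen} gives
\[
\cP_{l+1}\le\cP_l-\cW_{l+1}+C\Big(\frac{N_lK^3sK_{l+1}^2}{k}+\frac{K_l}{N_l}+\poly\cdot2^{-s}\Big)\cW ,
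\]
where $C$ depends only on $L$. Recall that $K\ge\log k_1$. Choose first $C_0$ and then $\Gamma$ so large that the last term is at most $\cW/(4L)$ and $\cP_L\ge-\cW/4$. Summing over $l$ gives $-\cW/4\le-\cW+\cW/4$. Hence $\cW=0$, and by (I2) all $\epsilon_q$ vanish almost everywhere.

\subsection{Identifying the neurons}
We show by induction on the layer that almost every $g_q$ equals $c_qz_j$ on all of $\cV$, for some $j$ and some $c_q\neq0$. In layer $1$ this follows from $\cW_1=0$. Assume it in layer $l$. For $q\in\Omega_{l+1}$ we can then write
\[
g_q=\sum_j\big(\alpha_j^+\sigma(z_j)+\alpha_j^-\sigma(-z_j)\big).
\]
The differentiations leading to level $l$ turn $z^{(l)}$ into the identity, so the same formula gives the preactivation of $q$ at that level. As $q$ stays live, this function vanishes at $\zeta$ almost surely. So for every possible $(T,I)$, we have $\alpha^-_I=0$ and $\alpha_S^+=A_S^T\gamma/k$ for some $\gamma$.

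Any two possible sets $S$ share at least $0.7k$ indices, so by \eqref{eq:spread} they give the same $\gamma$. Every index lies in some possible $I$ and in some possible $S$. Therefore $g_q=\gamma^Tz^{(l+1)}$ and $C_q=\gamma$. Since $q$ is a copy, $\gamma=c_qe_i$, which completes the induction.

Let $M_j$ be the set of copies of $j$. Let $M_j^+$ be its part where $c_q>0$, and put $a_j^+=\mu_l(M_j^+)/\pi_j$ and $Y_j=\pi_j^{-1}\int_{M_j}c_q^2\,d\mu_l$. The equation $\alpha^+=A^T\gamma/k$ reads
\begin{equation}\label{eq:final}
\int_{M_j^+}w(q,q')c_{q'}\,d\mu_l(q')=c_q\pi_j\xi_{ij}\qquad(q\in M_i).
\end{equation}
Taking $L^2$ norms in $q$ gives $\bar Y_j^{1/2}\le\pi_j^{-1}\int_{M_j^+}c_{q'}\,d\mu_l\le(a_j^+Y_j)^{1/2}$. Hence
\[
\sum_i\pi_i\log Y_i\le\sum_j\pi_j\log\bar Y_j\le\sum_j\pi_j\log a_j^++\sum_j\pi_j\log Y_j,\qquad\sum_j\pi_j\log a_j^+\le0 .
\]
At the output, $Y=1$. In layer $1$, $Y_j\le a_j$, so $\sum_j\pi_j\log Y_j\le0$. All these inequalities are therefore equalities.

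Strict concavity of the logarithm gives $a_j^+=1$ in every layer and $Y_j=1$ in layer $1$. Since no $\xi_{ij}$ vanishes, it then gives $Y_j=1$ in every layer. Equality in Cauchy--Schwarz gives $c_q=1$. With \eqref{eq:final}, the theorem follows. \hfill$\square$

\section{Proof of Theorem \ref{thm:det}}
Suppose that no $r$ works. For each $r$ there is then a planted core within $1/r$ of $\mathcal C$, an $r$-regular sample in some dimension, and a balanced interpolant $f$ of cost at most $L$ that is not a splitting. View $f$ as a measure network.

We let $r\to\infty$, pass to subsequences freely, and suppress the index $r$. The cores converge to one that satisfies the DNIC. Planted quantities refer to the $r$-th core before a limit is taken, and to the limiting core afterwards. Constants may depend on the limiting core, but not on $r$.

Write $h\preceq t$ if $|h(x)|\le t\int|v^Tx|\,d\varpi(v)$ for all $x$, for some probability measure $\varpi$ on the unit ball of $\R^d$. By induction on $l$, each $g\in\cG_L$ satisfies $g\preceq1$ and $\E[\,|g(x)-g(\bar x)|\mid\bar x\,]\le1$.

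\subsection{Convergence to the planted network}
Both $f$ and $f^*$ lie in $\cG_L$, and they agree on the sample. By \eqref{R1}, $P\varphi(f-f^*)\to0$ for each tent $\varphi$. The functions $\E[f\mid\bar x]$ are $1$-Lipschitz, so they converge to $f^*$ pointwise. They are within $1$ of $f(\bar x)$, so homogeneity gives $f\to f^*$ pointwise on $\cV$.

Let $\mathcal K$ be the space of $1$-Lipschitz positively homogeneous functions on $\cV$, with the supremum norm on the unit ball. It is compact. Push the measures $\mu_l$ and $\varrho_l=w\cdot(\mu_{l+1}\otimes\mu_l)$ forward by $q\mapsto g_q|_{\cV}$, and take weak limits. For continuous $\phi$, the inequality
\[
\Big|\int\phi\,d\varrho_l\Big|\le\int\|\phi(g,\cdot)\|_{L^2(\mu_l)}\,d\mu_{l+1}(g)
\]
and its counterpart for columns pass to the limit. By duality, the limit of $\varrho_l$ has a density satisfying \eqref{eq:rowcol}. The identities
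\[
\int\phi(g)g(x)\,d\mu_{l+1}(g)=\int\phi(g)\sigma(g'(x))\,d\varrho_l(g,g')
\]
also pass to the limit. So the limit is a measure network that computes $f^*$. By Theorem~\ref{thm:rigid}, it has an atom of mass $\pi_j$ at each $z_j$, and its kernel is $\xi$.

Return to the finite networks. Let $\tau(q)$ be the planted neuron of the same layer that is nearest to $g_q$ in $\mathcal K$, and put $M_j=\tau^{-1}(j)$. Let $\bar w_{ij}$ be the mean of $w$ on $M_i\times M_j$. In layer $1$, let $\bar w_j$ be the projection onto $\cV$ of the mean of $w_q$ on $M_j$. Define a merged network by
\[
\tilde W_{ij}=\sqrt{\mu(M_i)\mu(M_j)}\,\bar w_{ij},\qquad(\tilde W_1)_{j\cdot}=\sqrt{\mu(M_j)}\,\bar w_j .
\]
Put $\delta=w-\bar w$, and let $\Delta^2$ be the sum over layers of its squared $L^2$ norms. By orthogonality,
\begin{equation}\label{eq:cost}
\|\tilde W\|^2+\Delta^2\le L=\|W^*\|^2 .
\end{equation}
By \eqref{eq:rowcol}, the marginals of $|\varrho_l|$ are dominated by $\mu_{l+1}$ and $\mu_l$. So the weak convergence gives $\tilde W-W^*\to0$. With \eqref{eq:cost},
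\[
D:=\|\tilde W-W^*\|+\Delta^2\to0 .
\]
If $D=0$, the network is the splitting with $(E_l)_{qj}=\I(q\in M_j)\sqrt{\mu(q)/\mu(M_j)}$. Hence $D>0$.

\subsection{The cost to first order in $D$}
At a hidden neuron $j$, the incoming and outgoing weights of $\tilde W$ both have squared norm $\mu(M_j)-O(\Delta^2)$. It follows that $\mu(M_j)=\pi_j+O(D)$ and that $\bar w$ is within $O(D)$ of its planted value. Assume that $(\tilde W-W^*)/D\to H$ and $\Delta^2/D\to\delta_\infty$. Then
\begin{equation}\label{eq:norm}
\|H\|+\delta_\infty=1,\qquad2\langle W^*,H\rangle+\delta_\infty\le0 .
\end{equation}

For a hidden neuron $q$, let $b_q(j)$ be the mean of $w(q,\cdot)$ on $M_j$, and let $o_q(j)$ be the mean of $w(\cdot,q)$ on $M_j$. These vectors carry the $L^2(\pi)$ inner product. In layer $1$, let $b_q$ instead be the projection of $w_q$ onto $\cV$, with the Euclidean inner product. The planted values are the unit vectors $o_i^*=\xi_{\cdot i}$ and $b_i^*$, where $b_i^*=\xi_{i\cdot}$ above layer $1$.

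The \emph{type} of $q$ is $(\tau(q),b_q,o_q)$. The types $(i,b_i^*,o_i^*)$ are \emph{planted}. For a type $(i,b,o)$ put $\beta=\langle b,b_i^*\rangle$ and $\alpha=\langle o,o_i^*\rangle$. Rows and columns at hidden neurons have norm one, so
\[
\|\delta(q,\cdot)\|^2=2(1-\beta_q)+O(D),\qquad\|\delta(\cdot,q)\|^2=2(1-\alpha_q)+O(D).
\]
Hence $\int(|1-\alpha_q|+|1-\beta_q|)\,d\mu=O(D)$, where the integral runs over all hidden layers. So the distribution of types under $\mu/D$ has a vague limit $\nu$ on the set of types that are not planted. It is carried by $\|b\|,\|o\|\le1$ and satisfies $\int(2-\alpha-\beta)\,d\nu<\infty$. Its total mass may be infinite.

We claim that
\begin{equation}\label{eq:slack}
\delta_\infty\ge\int\big[2(1-\beta)+\|o-o_i^*\|^2\big]d\nu .
\end{equation}
Let $F$ be the set of neurons whose types lie outside fixed neighborhoods of the planted types. Then $\mu(F)=O(D)$. In $\Delta^2$, count the rows indexed by $F$, and the columns indexed by $F$ with those rows removed. By Cauchy--Schwarz on each $M_j$, such a column has squared norm at least $\|o_q-o_{\tau(q)}^*\|^2-O(\sqrt D)$. Take the limit and shrink the neighborhoods to get \eqref{eq:slack}.

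A \emph{path} $p=(p_1,\dots,p_{L-1})$ picks one planted neuron in each hidden layer. Let $\xi_p$ be the product of $\xi$ along the path, including the edge to the output. Put
\[
\I_p=\prod_l\I(z_{p_l}>0),\qquad\omega_p^*=\xi_p\Big(\prod_l\pi_{p_l}\Big)b^*_{p_1},\qquad\lambda(\omega)=\sum_p\xi_p\langle b_{p_1}^*,\omega_p\rangle .
\]
Then $f^*=\sum_p\I_p\,\omega_p^{*T}x$. Define $\omega^i(b,o)$ to be zero on paths that miss $i$. On the other paths, obtain it from $\omega^*$ by replacing $b_i^*$ and $o_i^*$ with $b$ and $o$. By \eqref{eq:stoch},
\begin{equation}\label{eq:lam}
\lambda(\omega^i(b,o))=\langle b,b_i^*\rangle\langle o,o_i^*\rangle,
\end{equation}
and the absolute values of the terms of this sum add up to at most $\|b\|\|o\|$.

Let $\omega_p\in\R^d$ be the integral, over $M_{p_1}\times\dots\times M_{p_{L-1}}$, of the product of the weights $w$ from input to output. Let $\bar\omega_p$ be its projection onto $\cV$, and expand $w=\bar w+\delta$. Terms with one factor $\delta$, or with two that are not adjacent, vanish. Terms with at least three are $O(\Delta^3)$. Thus
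\begin{equation}\label{eq:expand}
\bar\omega=\omega(\tilde W)+\int\omega^{\tau(q)}\big(b_q-b^*_{\tau(q)},\,o_q-o^*_{\tau(q)}\big)\,d\mu+o(D),
\end{equation}
where $\omega(\tilde W)$ lists the path products of $\tilde W$. The integral is $O(\Delta^2)+o(D)$. So we may assume that $(\bar\omega-\omega^*)/D\to\dot\omega$.

By \eqref{eq:stoch}, the derivative of $\lambda(\omega(W))$ at $W^*$ in the direction $H$ is $\langle W^*,H\rangle$. Near the planted types, $(1-\alpha)(1-\beta)$ is negligible compared with $|1-\alpha|+|1-\beta|$. With \eqref{eq:lam}, \eqref{eq:norm} and \eqref{eq:slack}, this gives
\begin{equation}\label{eq:upper}
\lambda(\dot\omega)=\langle W^*,H\rangle+\int(1-\alpha)(1-\beta)\,d\nu\le\int\Big[\alpha\beta-\frac{1+\|o\|^2}2\Big]d\nu .
\end{equation}

\subsection{Interpolation to first order in $D$}
For a type in layer $l\ge2$, put $g_b=\sum_j\pi_jb(j)\sigma(z_j)$ and $\sigma_b=\sigma(g_b)$. In layer $1$, put
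\[
g_b=b^T\bar x,\qquad\sigma_b=\E_{t\sim\mathcal N(0,1)}\,\sigma\big(g_b+t\sqrt{1-\|b\|^2}\big).
\]
Let $B_o=o$ in layer $L-1$, and $B_o=\sum_j\pi_jo(j)\I(z_j>0)B_{o_j^*}$ in lower layers. Then $|B_o|\le\|o\|$ and
\begin{equation}\label{eq:pathform}
B_o\,\I(z_i>0)\,g_b=\sum_p\I_p\,\omega_p^i(b,o)^Tx .
\end{equation}
A \emph{cell} is a region of $\cV$ on which every hidden planted preactivation has a fixed nonzero sign.

\begin{lemma}\label{lem:limit}
Put $\rho_{i,b}=\sigma_b-\I(z_i>0)g_b$. On every cell,
\begin{equation}\label{eq:limit}
\sum_p\I_p\,\dot\omega_p^Tx+\int B_o\,\rho_{i,b}\,d\nu=0 .
\end{equation}
\end{lemma}
\begin{proof}
Write $\sigma(g_q)=\I(z_{\tau(q)}>0)g_q+\rho_q$, where $\rho_q\ge0$. Substituting this from the top layer down gives the exact formula
\begin{equation}\label{eq:exact}
f-f^*=\sum_p\I_p\,(\omega_p-\omega_p^*)^Tx+\int B_q\rho_q\,d\mu .
\end{equation}
Here $B_q$ is the output weight of $q$ in layer $L-1$, and $B_q=\int w(q^+,q)\I(z_{\tau(q^+)}>0)B_{q^+}\,d\mu(q^+)$ in lower layers. By downward induction, $|B_q|\le1$ and $B_q=B_{o_q}+O(\sqrt D)$.

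Put $\vartheta_q^2=|1-\beta_q|+D$, so that $\int\vartheta_q^2\,d\mu=O(D)$. Above layer $1$,
\[
g_q-\sum_j\mu(M_j)b_q(j)\sigma(z_j)=\int w(q,q')\big(\sigma(g_{q'})-\sigma(z_{\tau(q')})\big)\,d\mu(q') .
\]
Upward induction and Cauchy--Schwarz give $g_q-z_{\tau(q)}\preceq C\vartheta_q$ in every layer, and $g_q-g_{b_q}\preceq C\sqrt D$ above layer $1$.

Let $\varphi$ be a tent supported in a cell. For large $r$, all $|z_j|$ exceed some fixed $t>0$ on its support. There $\rho_q$ vanishes unless $|g_q-z_{\tau(q)}|\ge t$, and so $\rho_q\le\frac4t(|g_q-z_{\tau(q)}|-t/2)_+^2$. Jensen's inequality gives
\begin{equation}\label{eq:tail}
P_n\varphi\rho_q\le C\vartheta_q^2\sup_{\|v\|\le1}P_n(|v^Tx|-c/\vartheta_q)_+^2,
\end{equation}
and the same bound holds for $P$.

Let $R$ be the integral in \eqref{eq:exact}. By \eqref{R2}, $P_n\varphi|R|=O(D)$. By \eqref{eq:tail} and \eqref{R2}, types in small neighborhoods of the planted ones contribute an arbitrarily small multiple of $D$, under both $P_n$ and $P$. The other neurons have mass $O(D)$, and \eqref{R1} applies to each of them. Therefore
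\[
D^{-1}P_n\varphi R\to P\varphi\int B_o\rho_{i,b}\,d\nu .
\]

On the cell, the first term of \eqref{eq:exact} is a linear function $\ell^Tx$. Interpolation gives $P_n\varphi|\ell^Tx|=O(D)$. We also have $P\varphi|\ell^Tx|\ge c\|\ell\|$, with $c$ independent of $d$. So \eqref{R1} gives first $\|\ell\|=O(D)$ and then $(P_n-P)\varphi\,\ell^Tx=o(D)$.

Divide $P_n\varphi(f-f^*)=0$ by $D$ and take the limit. The left side of \eqref{eq:limit} integrates to zero against every tent in the cell. It is continuous there, because $\rho_{i,b}\le C(1-\beta)$ on compact subsets. Hence it vanishes.
\end{proof}

\subsection{Alternating sums}
Fix a path $p$. In each hidden layer draw an independent test point $\zeta_l$ with $T=\{p_l\}$. Let $I_l,S_l,V_l,v_l$ be the objects attached to it. For signs $\varsigma\in\{\pm1\}^{L-1}$ and small $\eta>0$, put
\[
y_L=0,\qquad y_l=\zeta_l+\eta\,v_l(\varsigma_le_{p_l})+\eta^2V_ly_{l+1},
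\]
and define $x^\varsigma$ by $z^{(1)}(x^\varsigma)=y_1$. By \eqref{eq:chart}, $z^{(l)}(x^\varsigma)=\eta^{2(l-1)}y_l$. So $x^\varsigma$ lies in a cell. Its active neurons in layer $l$ are $S_l$, together with $p_l$ if $\varsigma_l=1$. Consequently, for any $\omega$,
\begin{equation}\label{eq:alt}
\sum_\varsigma\varsigma_1\cdots\varsigma_{L-1}\,\nabla\Big(\sum_{p'}\I_{p'}\,\omega_{p'}^Tx\Big)(x^\varsigma)=\omega_p .
\end{equation}

We want to apply such sums to \eqref{eq:limit}, which requires a finite measure. Call a type \emph{aligned} if $\sigma_b=c\,\sigma(z_i)$ for some $c>0$. For an aligned type, $\rho_{i,b}=0$.

\begin{lemma}\label{lem:finite}
The types that are not aligned have finite $\nu$-mass.
\end{lemma}
\begin{proof}
It suffices to treat a small neighborhood $\mathcal U$ of one planted type $(i,b_i^*,o_i^*)$, in layer $l$.

By \eqref{eq:pathform} and \eqref{eq:alt}, $B_{o_i^*}\ne0$ at some point of a cell. Take the value of $z^{(l+1)}$ there. Write it as $A^{(l)}z/k_l$ with $z_i=0$ and all other entries positive. Continue downward with strictly positive preimages. This gives a point with a small closed ball $O$ around it on which:
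\begin{itemize}
\item all layers below $l$ are fully active;
\item $z_i$ is the only hidden preactivation that vanishes anywhere;
\item $B_o$ is a constant of fixed sign, bounded away from zero for types in $\mathcal U$.
\end{itemize}

On $O$, the map $x\mapsto z^{(l-1)}$ is linear and has full rank when $l\ge2$. So if a type in $\mathcal U$ is not aligned, $\sigma_b$ is differentiable at almost every point of $O\cap\{z_i=0\}$. This is also true when $l=1$. By Fubini's theorem, one point $x^0$ near the center of $O$ works for $\nu$-almost all such types.

Parametrize a line through $x^0$ by $t=z_i$, for $|t|\le2t_0$. For a function $h$ on this line, put
\[
\mathcal D_\epsilon h=\sum_\pm\Big[\frac{h(\pm2t_0)-h(\pm t_0)}{t_0}-\frac{h(\pm2\epsilon)-h(\pm\epsilon)}\epsilon\Big],\qquad0<\epsilon<t_0 .
\]
This vanishes on functions that are affine on each side of $0$, and is nonnegative on convex functions. Apply it to \eqref{eq:limit}.

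Types outside $\mathcal U$ contribute $O(1)$, uniformly in $\epsilon$. Those away from all planted types have finite mass and are Lipschitz on each side of $0$. Near another planted type, $\rho$ vanishes on $O$ above layer $1$. In layer $1$, its Lipschitz constant is $O(1-\beta)$ by Chebyshev's inequality.

Hence $\int_{\mathcal U}\mathcal D_\epsilon\sigma_b\,d\nu=O(1)$. The integrand is nonnegative. If $\mathcal U$ is small and $\sigma_b$ is differentiable at $x^0$, its limit as $\epsilon\to0$ is at least $1/2$. Fatou's lemma finishes the proof.
\end{proof}

Let $\partial_vh=\frac12(h'(\cdot\,;v)-h'(\cdot\,;-v))$, and define
\[
\mathcal Lh=\sum_p\xi_p\;\E\lim_{\eta\to0}\sum_\varsigma\varsigma_1\cdots\varsigma_{L-1}\,\partial_{b^*_{p_1}}h(x^\varsigma),\qquad\chi(b,o)=\mathcal L(B_o\sigma_b).
\]
The limits we use exist, because the sign of a polynomial in $\eta$ is constant for small $\eta>0$. By \eqref{eq:alt}, $\mathcal L(\sum_p\I_p\omega_p^Tx)=\lambda(\omega)$.

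\begin{lemma}\label{lem:chi}
Consider a type in layer $l$ with $\|b\|\le1$. If $\sigma_b=\sigma(cz_{i'})$ for a planted neuron $i'$ of layer $l$, then $\chi=|c|\langle o,o_{i'}^*\rangle$ and $b=cb_{i'}^*$. Otherwise $|\chi|\le\|o\|/2$.
\end{lemma}
\begin{proof}
At $x^\varsigma$, the derivative of $B_o\sigma_b$ is the product of $B_o$, a gate in $[0,1]$, and the derivative of $g_b$. The first factor depends only on the signs above layer $l$, and the third only on those below. So a path contributes nothing unless the gate depends on $\varsigma_l$.

For $c\ge0$, the formula for $\chi$ follows from \eqref{eq:pathform} and \eqref{eq:lam}. For $c<0$, use $\sigma(cz_{i'})=|c|\sigma(z_{i'})+cz_{i'}$, where the last term has a constant gate. For $c\neq0$, comparing $g_b$ with $cz_{i'}$ on an open set where the lower layers are fully active gives $b=cb_{i'}^*$. If $\sigma_b=0$, then $\chi=0$, and we count the type under the second statement.

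Now consider the second statement, first for $l\ge2$. Write $A=A^{(l-1)}$, $k=k_{l-1}$ and $j=p_{l-1}$. By \eqref{eq:spread}, there is at most one $\gamma$ for which the vector
\[
r=\big(\pi_{j'}b(j')\big)_{j'}-A^T\gamma/k
\]
has a support $J$ of size at most $k/5$. The gate is constant unless $\sum_{j'}\pi_{j'}b(j')\sigma(\zeta_{l-1,j'})=0$. Almost surely, this requires that $\gamma$ exist and that $J\subset I_{l-1}\cup\{j\}$. The gate is then determined by the sign of
\begin{equation}\label{eq:gate}
r_j\,\I(\varsigma_{l-1}=1)+\eta\,\gamma^Ty_l .
\end{equation}
It does not depend on $\varsigma_l$ if $\gamma=0$ or $\gamma^T\zeta_l\ne0$.

Suppose that $\gamma$ is not a multiple of $e_{p_l}$. Almost surely, $\gamma^T\zeta_l=0$ requires that $\gamma$ vanish on $I_l$ and agree on $S_l$ with a nonzero combination of the rows of $A^{(l)}$. By (D3), $I_l$ then avoids at least $k_l/2$ given indices. This has probability at most $2^{-\lfloor k_l/10\rfloor}$. Summed over all paths, these events contribute at most $\poly\cdot2^{-\lfloor k_l/10\rfloor}\|o\|$.

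There remain the paths with $p_l=i'$, in the case $\gamma=ce_{i'}\ne0$. Here $J\ne\emptyset$, since otherwise $g_b=cz_{i'}$. Also $\gamma^Ty_l=c\eta\varsigma_l$.

If $j\notin J$, the event $J\subset I_{l-1}$ has probability at most $1/9$, and the gate is $\I(c\varsigma_l>0)$. By the bound after \eqref{eq:lam}, these paths contribute at most $\|o\|/9$.

If $j\in J$, the event $J\setminus\{j\}\subset I_{l-1}$ has probability at most $9^{1-|J|}$. By \eqref{eq:gate}, only $\varsigma_{l-1}=-1$ contributes. At those points, $g_b$ agrees locally with $g_{b'}$, where
\[
b'=\sum_{j'\in S_{l-1}}\pi_{j'}b(j')\,b_{j'}^*,\qquad\|b'\|\le\|W_{l-1}^*\|_2 .
\]
Alternate over the other signs and sum over the rest of the path, using \eqref{eq:stoch} and Cauchy--Schwarz. The part above $i'$ gives at most $\|o\|$. The edge from $j$ to $i'$ gives at most $K$. The part below $j$ gives at most $\|b'\|$. Since $|J|9^{1-|J|}\le1$, these paths contribute at most $K^{3/2}k_{l-1}^{-1/2}\|o\|$. The three contributions add up to less than $\|o\|/2$.

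Finally let $l=1$. If $\|b\|<1$, the gate is continuous and $\chi=0$. If $\|b\|=1$, then $g_b=\gamma^Tz^{(1)}$ for some $\gamma$, and only the exponentially small contribution occurs.
\end{proof}

\subsection{The contradiction}
Apply $\mathcal L$ to \eqref{eq:limit}. Lemma~\ref{lem:finite} and dominated convergence let us exchange it with the integral. By \eqref{eq:pathform} and \eqref{eq:lam},
\[
0=\lambda(\dot\omega)+\int(\chi-\alpha\beta)\,d\nu .
\]
Together with \eqref{eq:upper}, this gives
\[
\int\Big[\chi-\frac{1+\|o\|^2}2\Big]d\nu\ge0 .
\]
By Lemma~\ref{lem:chi}, the integrand is negative unless $(b,o)=(\pm b_{i'}^*,o_{i'}^*)$ for some $i'$. If $b_q\to b_{i'}^*$, then $g_q\to z_{i'}$, so $\tau(q)=i'$ for large $r$. The plus sign therefore gives only planted types, which $\nu$ does not charge.

So $\nu$ consists of finitely many atoms with the minus sign. Let $\phi_{i'}$ be their total mass for a given $i'$. Using $\sigma(-z)=\sigma(z)-z$ and \eqref{eq:pathform}, equation \eqref{eq:limit} becomes
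\[
\sum_p\I_p\,\omega_p'^Tx=\sum_{i'}\phi_{i'}B_{o_{i'}^*}z_{i'}
\]
for some $\omega'$. The gradient of a term from layer $l$ on the right does not depend on $\varsigma_l$. So \eqref{eq:alt} gives $\omega'=0$.

Now alternate over all signs except $\varsigma_l$. Only the terms from layer $l$ survive. Varying the path gives
\[
\sum_{i'\text{ in layer }l}\phi_{i'}\,\xi_{ji'}\,b_{i'}^*=0\qquad\text{for every $j$ in layer }l+1 .
\]
The vectors $b_{i'}^*$ are linearly independent by (D2) and \eqref{eq:spread}. Hence all $\phi_{i'}$ vanish. Thus $\nu=0$ and $\dot\omega=0$.

By \eqref{eq:upper}, $\langle W^*,H\rangle=0$. By \eqref{eq:norm}, $\delta_\infty=0$ and $\|H\|=1$. By \eqref{eq:expand}, every path product has zero derivative in the direction $H$.

Regard each row of the first layer as one edge from the input. Then $H_e=t_eW_e^*$ on each edge $e$, and the $t_e$ sum to zero along every path. So $t_e=s_i-s_j$ on the edge from $j$ to $i$, for numbers $s_i$ that vanish at the input and the output. At each hidden neuron, the squared incoming and outgoing norms of $\tilde W$ differ by $O(\Delta^2)=o(D)$. Therefore
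\[
\sum_{e\text{ into }i}t_e\|W^*_e\|^2=\sum_{e\text{ out of }i}t_e\|W^*_e\|^2 .
\]
Multiply by $s_i$ and sum over $i$. This gives $\|H\|^2=\sum_et_e^2\|W_e^*\|^2=0$, a contradiction. \hfill$\square$

\section{Proofs in Section \ref{sec:random}}
We use Gaussian concentration, symmetrization, contraction and bounded differences \cite{Vershynin}, together with three further facts.
\begin{itemize}
\item For a class of sets of VC dimension $v$ and $k$ i.i.d.\ points, all empirical frequencies are within $C\sqrt{v/k}+t$ of their probabilities, except with probability $e^{-2kt^2}$ \cite{Vershynin}.
\item For $k'\le k$, the singular values of a standard Gaussian $k'\times k$ matrix are within $\sqrt{k'}+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ \cite{DS}.
\item A nonzero polynomial $F$ of degree at most two in standard Gaussian variables satisfies $\Pr(|F|\le\epsilon^2\|F\|_{L^2})\le C\epsilon$ \cite{CW}.
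\end{itemize}

\subsection{Proof of Proposition \ref{prop:teacher}}
Let $G_1,\dots,G_L$ be the Gaussian weight matrices, and put $\ell=\log k_1$. We may assume that $k_1$ is large. Constants here depend only on $L$. We will take $K=\ell^{C}$, so $\kappa$ is a fixed negative power of $\ell$. If $\Gamma'$ is large, the following hold with probability at least $1-C/k_1$.
\begin{itemize}
\item[(a)] The singular values of $G_1/\sqrt d$ lie in $[1/4,2]$.
\item[(b)] For $l\ge1$, $\|G_{l+1}\|_2\le3\sqrt{k_l}$, and the entries of $G_{l+1}$ satisfy $0<|G_{ij}|\le3\sqrt\ell$.
\item[(c)] Among the columns $g$ of $G_{l+1}$, all sets $\{c^Tg>0\}$, $\{|c^Tg|\le t\}$ and $\{|\sum_ic_ig_i^2|\le t\}$ have frequency within $\kappa$ of their probability.
\item[(d)] For $l\le L-2$ and all $t>0$, in each column of $G_{l+1}$ at most a fraction $t+\kappa$ of the entries have magnitude at most $t$.
\end{itemize}

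The balanced weights have the form $(W_1^*)_{j\cdot}=\sqrt{t_j/d}\,(G_1)_{j\cdot}$ and $(W^*_{l+1})_{ij}=G_{ij}\sqrt{t_i/t_j}/k_l$, with one positive scale per neuron, including the output. We must show that balancing does not distort them much. For $i$ in layer $l+1$ and $j$ in layer $l$, put
\[
\In_i=k_l^{-2}\sum_jG_{ij}^2/t_j,\qquad\Out_j=k_l^{-2}\sum_iG_{ij}^2t_i .
\]
In layer $1$ put $\In_j=\|(G_1)_{j\cdot}\|^2/d$. Balance says that $\pi_j=t_j\In_j=\Out_j/t_j$.

Let $\Sigma_l$ be the sum of the scales in layer $l$. At least half of them are at most $2\Sigma_l/k_l$. By (c), three quarters of the entries in each row have magnitude at least $0.1$. So $\In_i\ge c/\Sigma_l$. As $\sum_i\pi_i=1$, this gives $\Sigma_{l+1}\le C\Sigma_l$, and (a) gives $\Sigma_1\le16$.

The balanced scales minimize the cost for the given output scale $\Sigma_L$. Comparing with $t_j=\Sigma_L^{l/L}/k_l$ and using (a) and (b), we get $L\le9L\Sigma_L^{1/L}$. Hence $c\le\Sigma_l\le C$ for every $l$, and every $\In_j\ge c$. By (b), $\Out_j\le C\ell/k_l^2$. Therefore
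\[
t_j=\sqrt{\Out_j/\In_j}\le C\sqrt\ell/k_l .
\]

It follows that $t_j\ge c/k_l$ for at least a fraction $c/\sqrt\ell$ of each hidden layer. By (d), $\Out_j\ge c\,\ell^{-3/2}/k_l^2$ in layers $l\le L-2$. In these layers, a bound $\In_j\le\ell^C$ thus gives $t_j\ge\ell^{-C'}/k_l$, which in turn bounds $\In$ in the next layer. Starting from layer $1$, we obtain
\[
c\le\In_j\le\ell^C\ \text{ in all layers},\qquad t_j\ge\ell^{-C}/k_l\ \text{ in layers }l\le L-2 .
\]

Direct substitution gives
\[
\xi_{ij}=\frac{G_{ij}}{k_lt_j\sqrt{\In_i\In_j}},\qquad A_{ij}=G_{ij}\sqrt{\frac{\In_j}{\In_i}},\qquad Q_{ij}=\frac{G_{ij}^2}{k_lt_j\In_i}.
\]
On edges to the output, $|\xi_{ij}|=1$ by \eqref{eq:stoch}. With (a) and (b), these bounds give (D2) for $K=\ell^C$. The matrices $A$ and $Q$ arise from $(G_{ij})$ and $(G_{ij}^2)$ by scaling rows and columns with positive factors at least $\ell^{-C}$. Property (c) is uniform in the coefficient vector, so it gives (D3) by the Carbery--Wright bound. Condition (D1) follows from \eqref{eq:widths}.

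Finally, at a cost of $1/k_1$ in probability, restrict $(G_2,\dots,G_L)$ to a compact set on which (b)--(d) hold. After a rotation, the first layer of the core before balancing is $(G_1G_1^T/d)^{1/2}$. By (a), it lies in a compact set independent of $d$. Balancing is continuous, so the resulting cores form a compact set $\mathcal C$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:data}}
Fix $M$ and $\epsilon>0$. For each $v$, the left side of \eqref{R2} is an $n^{-1/2}$-Lipschitz function of the data matrix $X$, with mean at most the Gaussian norm on the right. When $\|X\|_2\le3\sqrt n$, it is $3$-Lipschitz in $v$. Gaussian concentration and a net of size $(C/\epsilon)^d$ give \eqref{R2} with error $\epsilon$, and with the required probability.

For \eqref{R1}, clip $g$ to $[-M,M]$. Since $g\preceq1$, Jensen's inequality and the previous paragraph make the clipping error at most $1/(2r)$, for a large fixed $M$. Repeated contraction bounds the Rademacher complexity of the clipped class, multiplied by $\varphi_i$, by $C\sqrt{d/n}$. Symmetrization and bounded differences finish the proof. \hfill$\square$

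\subsection{Proof of Proposition \ref{prop:fail}}
By rotation invariance, we may compose the core with a uniformly random $U\in\R^{k_1\times d}$ having orthonormal rows. Fix the samples. The set of $U$ for which exact recovery holds is semialgebraic. On this set, the labels determine the minimizers, and a splitting determines the first-layer directions up to order. So the semialgebraic map from $U$ to the label vector is finite-to-one there, and the set has dimension at most $n$. The manifold of all $U$ has dimension $k_1d-k_1(k_1+1)/2>n$. Hence the set has measure zero. \hfill$\square$

\end{document}
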